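# WEAK BUT NOT STRONG CONVERGENCE OF THE PROXIMAL SP-ITERATION FOR A LINEAR MAPPING AND A QUADRATIC FUNCTION: A SHARP THRESHOLD FOR REGULARLY GROWING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal point SP-iteration for one linear nonexpansive mapping and a nonnegative quadratic form in a Hilbert space, with weights in a compact subinterval of $(0,1)$. Let the proximal parameters be $\lambda_n=n\exp\psi(\log\log n)$, where $\psi'$ is positive and nondecreasing and $e^{-t}\psi'(t)$ is nonincreasing. We prove that the iteration converges strongly for all such data if and only if $\int^\infty dt/\psi'(t)=\infty$. When the integral is finite, we construct an orthogonal operator and a bounded quadratic form for which the convergence is only weak. The critical exponent is $p=1$ for $\lambda_n=n^p$, and $r=2$ for $\lambda_n=n\exp((\log\log n)^r)$.

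*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Keywords:* Proximal point algorithm, SP-iteration, linear nonexpansive mapping, strong convergence, counterexample.

## 1. Introduction

Let $H$ be a real Hilbert space and let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The proximal point algorithm (PPA) of Martinet [13] and Rockafellar [15] seeks a minimizer of $f$ through $x_{n+1}=J_{\lambda_n}x_n$, where

$$J_\lambda x=\arg\min_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

Large parameters are attractive: under a regularity condition, $\lambda_n\to\infty$ gives superlinear convergence [15].

In 2021, Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak [1] combined the PPA with the SP-iteration of Phuengrattana and Suantai [14]. For single-valued nonexpansive mappings, their PPA-SP-iteration reads

$$\begin{cases} w_n=J_{\lambda_n}x_n,\\ z_n=(1-\gamma_n)w_n+\gamma_nT_1w_n,\\ y_n=(1-\beta_n)z_n+\beta_nT_2z_n,\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nT_3y_n.\end{cases}\tag{1.1}$$

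We always assume that

$$0<a\le\alpha_n,\beta_n,\gamma_n\le b<1,\qquad \inf_n\lambda_n>0.\tag{1.2}$$

Let $\mathcal F$ be the set of minimizers of $f$ fixed by all three mappings. Theorem 3.2 of [1] asserts weak convergence to a point of $\mathcal F$, also for multivalued mappings. Its proof uses the bound $b<1$ and the condition $T_ip=\{p\}$ on $\mathcal F$, both of which hold here. Theorem 3.4 of [1] obtains strong convergence from the condition $\liminf\operatorname{dist}(x_n,\mathcal F)=0$.

For nonlinear data, strong convergence cannot be expected without such a condition. This is shown by the examples of Genel and Lindenstrauss [8], Güler [9] and Hundal [10]; see also Bauschke and Tung [6].

For linear mappings and quadratic $f$, the known results point the other way. The PPA alone converges strongly for every even $f$ with a minimizer, however large the $\lambda_n$ are (Brézis and Lions [7]). The Mann iteration of one linear mapping, and hence its SP-iteration, converges strongly with variable weights (Bauschke and Gao [5]; Bartz, Bauschke and Gao [4]). The full scheme (1.1) converges strongly when all its parameters are constant (Baillon, Bruck and Reich [3]). Products of three orthogonal projections can diverge in norm [11, 12], but not if they are taken in a periodic or quasi-periodic order [16]. Splitting schemes with a growing penalty parameter were studied by Attouch, Czarnecki and Peypouquet [2].

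In this paper we show that the growth of $\lambda_n$ alone can destroy strong convergence for linear data, and we find the growth at which this happens. Let $T_1=T_2=T_3$ and $\lambda_n=n\exp\psi(\log\log n)$, with $\psi$ regular in the sense of Section 2. Then (1.1) converges strongly for every linear nonexpansive mapping and every quadratic $f$ if and only if

$$\int^\infty\frac{dt}{\psi'(t)}=\infty.\tag{1.3}$$

The counterexample (Theorem 3.2) works for any prescribed weights satisfying (1.2). It also covers $\lambda_n=2^n$. The converse (Theorem 3.4) also covers three different linear mappings when the weights are constant.

Two ideas in the example come from earlier work. The first is to move a vector along a weakly null curve in steps that are square summable but not summable, as in [6, 8, 10, 11, 12]. The second is overdamping: an oscillator whose friction grows fast enough stops before it reaches equilibrium (Smith [17]). Here each step along the curve is made by a separate overdamped oscillator, and the proximal step supplies the friction. We know of no published counterpart of the test (1.3).

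## 2. Preliminaries

The letter $K$ denotes positive constants that may change from line to line.

We call $f$ *quadratic* if it is lower semicontinuous and there is a nonnegative symmetric bilinear form $\mathfrak q$ on a subspace $\mathcal D$ such that $f(x)=\frac12\mathfrak q(x,x)$ on $\mathcal D$ and $f=\infty$ elsewhere. Examples are $\frac12\langle Qx,x\rangle$, with $Q$ bounded, self-adjoint and nonnegative, and the indicator function of a closed subspace. For quadratic $f$, the resolvent is linear and nonexpansive, and

$$\langle x-J_\lambda x,v\rangle=\lambda\,\mathfrak q(J_\lambda x,v)\qquad(v\in\mathcal D).\tag{2.1}$$

If the $T_i$ are also linear, then $\mathcal F$ is a closed subspace. We write $P_{\mathcal F}$ for the orthogonal projection onto it.

**Lemma 2.1.** *Let $T_1,T_2,T_3$ be linear and nonexpansive, let $f$ be quadratic, and assume (1.2). Put $D_n^2=\|x_n\|^2-\|x_{n+1}\|^2$. Then*

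$$\|x_n-w_n\|^2+2\lambda_n\mathfrak q(w_n,w_n)+a(1-b)\big(\|w_n-T_1w_n\|^2+\|z_n-T_2z_n\|^2+\|y_n-T_3y_n\|^2\big)\le D_n^2,\tag{2.2}$$

*and $x_n\rightharpoonup P_{\mathcal F}x_1$.*

*Proof.* By (2.1), $\|x_n\|^2-\|w_n\|^2=\|x_n-w_n\|^2+2\lambda_n\mathfrak q(w_n,w_n)$. Also $\|z_n\|^2\le\|w_n\|^2-\gamma_n(1-\gamma_n)\|w_n-T_1w_n\|^2$, and likewise for the other two steps. Adding gives (2.2).

Since $\sum D_n^2<\infty$, every weak cluster point of $\{x_n\}$ lies in $\mathcal F$. A linear nonexpansive operator has the same fixed points as its adjoint, so $J_\lambda$ and the $T_i$ leave $\mathcal F^\perp$ invariant. Hence $x_n-P_{\mathcal F}x_1\in\mathcal F^\perp$, and the only possible cluster point is $P_{\mathcal F}x_1$. □

A *gauge* is a function $\psi\in C^1[t_0,\infty)$ such that $\psi'$ is positive and nondecreasing and $e^{-t}\psi'(t)$ is nonincreasing. For large $t_0$, examples are $ct$ and $ce^t$ with $c>0$, and $t^r$ with $r\ge1$. Put

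$$\mu(s)=\exp\psi(\log\log s),\qquad \Psi(s)=s\,\mu(s),$$

where $\mu$ is extended continuously as a constant for $1\le s\le\exp\exp t_0$. For $t=\log\log s>t_0$ we have

$$\frac{d\log\mu}{d\log s}=e^{-t}\psi'(t).\tag{2.3}$$

For large integers $j$, define

$$\tau_j=\psi^{-1}(j),\qquad \varepsilon_j=\tau_{j+1}-\tau_j,\qquad \sigma_j=\exp\exp\tau_j,\qquad \ell_j=\log(\sigma_{j+1}/\sigma_j).$$

Thus $\mu(\sigma_j)=e^j$.

**Lemma 2.2.** *For every gauge, $\varepsilon_{j+1}\le\varepsilon_j$ and $\ell_j\le\ell_{j+1}\le e^{\varepsilon_j}\ell_j$. Moreover, $\sum\varepsilon_j^2<\infty$ if and only if $\int^\infty dt/\psi'(t)<\infty$.*

*Proof.* Convexity of $\psi$ gives $\varepsilon_{j+1}\le\varepsilon_j$. By (2.3), $\log\mu$ is eventually a concave function of $\log s$, so $\ell_j\le\ell_{j+1}$. The formula $\ell_j=e^{\tau_j}(e^{\varepsilon_j}-1)$ gives $\ell_{j+1}\le e^{\varepsilon_j}\ell_j$. Finally, $1/\varepsilon_{j-1}\le\psi'\le1/\varepsilon_{j+1}$ on $[\tau_j,\tau_{j+1}]$, so

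$$\varepsilon_{j+1}^2\le\int_{\tau_j}^{\tau_{j+1}}\frac{dt}{\psi'(t)}\le\varepsilon_{j-1}^2.\qquad\square$$

## 3. Main results

We first tune a single damped oscillator so that it halves one coordinate.

**Lemma 3.1.** *Let $s,t,s'$ be positive integers with $4s\le t$ and $4t\le s'$. For $s\le n\le s'$, let $\kappa_n\in[a,3]$ and $\Gamma_n>0$, where $\Gamma_n/n$ is nondecreasing and $\Gamma_t=1/t$. Then there is $g>0$ such that the solution of*

$$A_{n+1}=A_n-\kappa_ngB_n,\qquad B_{n+1}=\frac{B_n+\kappa_ngA_n}{1+\Gamma_{n+1}},\qquad (A_s,B_s)=(1,0),\tag{3.1}$$

*has the following properties, with $K$ depending only on $a$:*

(i) *$\frac12\le A_n\le1$ for $s\le n\le s'$, and $A_{s'}=\frac12$;*

(ii) *$g\le K/t$ and $g^2\sum_{t\le n<s'}\Gamma_n^{-1}\le K$;*

(iii) *$0\le B_n\le K$ for $s\le n\le s'$, and $B_{s'}\le Kt/s'$.*

*Proof.* (i) The number $\min_{s\le n\le s'}A_n$ depends continuously on $g$ and equals $1$ at $g=0$. Also $A_{s+2}\to-\infty$ as $g\to\infty$. Choose $g$ so that the minimum is $\frac12$. Then $B_n\ge0$, so $A_n$ is nonincreasing, and (i) follows.

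(ii) Put $m=n-s$. Since $\Gamma_n$ is nondecreasing, (i) and Bernoulli's inequality give

$$B_n\ge\frac{ag}2\sum_{i=1}^m(1+\Gamma_n)^{-i}\ge\frac{ag}2\cdot\frac m{1+m\Gamma_n}.$$

As $\sum_{s\le n<s'}\kappa_ngB_n=\frac12$, we get

$$a^2g^2\sum_{s\le n<s'}\frac{n-s}{1+(n-s)\Gamma_n}\le1.$$

Each term with $t/2\le n\le t$ is at least $t/8$. Each term with $n\ge t$ is at least $1/(3\Gamma_n)$, because $(n-s)\Gamma_n\ge\frac12$. This proves (ii).

(iii) We have $B_{n+1}\le(B_n+3g)/(1+\Gamma_{n+1})$. Hence $B_n\le3gt\le K$, by summation for $n\le t$ and by induction for $n>t$. For $n\ge s'/2$ we have $\Gamma_n\ge\Gamma:=s'/(2t^2)$. Using the last $t$ steps,

$$B_{s'}\le\frac{3g}\Gamma+3gt(1+\Gamma)^{-t}\le\frac{6g}\Gamma\le\frac{Kt}{s'}.\qquad\square$$

**Theorem 3.2.** *Let the parameters satisfy (1.2). Suppose that $\lambda_n/\Psi(n)$ is eventually nondecreasing for some gauge with $\int^\infty dt/\psi'(t)<\infty$, and let $0<\delta<1$. Then there are a separable Hilbert space $H$, an orthogonal operator $T$ with $T-I$ compact, a compact self-adjoint operator $Q\ge0$ and a unit vector $x_1$ with the following property. For $T_1=T_2=T_3=T$ and $f(x)=\frac12\langle Qx,x\rangle$, we have $\mathcal F=\{0\}$, and the sequence (1.1) satisfies*

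$$x_n\rightharpoonup0,\qquad \|x_n\|\ge1-\delta\quad\text{for all }n.$$

*Proof.* All indices $i,j$ below are at least $j_0$, a large integer. The constants $K$ do not depend on $j_0$.

**Step 1: time intervals.** Replace $\psi'$ by $\min\{\psi'(t),t^2\}$ on $t\ge\max\{t_0,2\}$. This preserves all the hypotheses, so we may assume $\psi'(t)\le t^2$. For large $j$ we then have $j\le\tau_j^3$ and $\varepsilon_j\ge\tau_{j+1}^{-2}$. Also $\varepsilon_j\to0$ by Lemma 2.2. Hence we may assume

$$\varepsilon_j\le\tfrac1{10},\qquad \ell_j\ge e^{\tau_j}\varepsilon_j\ge j.$$

Put

$$s_j=\lceil\sigma_j\rceil,\qquad t_j=j^2s_j,\qquad W_j=\{n:s_j\le n<s_{j+1}\}.$$

Then $t_j/s_{j+1}\le2j^2e^{-j}$, and $e^j\le\mu(n)\le e^{j+1}$ on $W_j$. Consequently,

$$\sum_{n\in W_j}\frac1{\Psi(n)}\le Ke^{-j}\ell_j,\qquad \sum_{t_i\le n<s_{i+1}}\frac1{\Psi(n)}\ge e^{-i-1}\big(\ell_i-\log(2i^2)\big)\ge\tfrac12e^{-i-1}\ell_i.$$

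By Lemma 2.2, $\ell_j\le e^{(j-i)/10}\ell_i$ for $i<j$. Since $\Psi(n)/\lambda_n$ is nonincreasing for $n\ge s_{j_0}$, we obtain

$$\sum_{n\in W_j}\frac1{\lambda_n}\le Ke^{-(j-i)/2}\sum_{t_i\le n<s_{i+1}}\frac1{\lambda_n}\qquad(i<j).\tag{3.2}$$

**Step 2: a weakly null path.** Fix a Lipschitz function $\phi$ of norm one in $L^2(\mathbb R)$, supported in $[0,\frac1{10}]$. Put $U_j=\phi(\cdot-\tau_j)$ and $c_j=\langle U_j,U_{j+1}\rangle$. Then $0<1-c_j\le K\varepsilon_j^2$. The number

$$\rho_j=\tfrac14\Big(3c_j+\sqrt{9c_j^2-8}\Big)$$

satisfies $2\rho_j^2-3c_j\rho_j+1=0$ and $0<1-\rho_j\le K\varepsilon_j^2$. Define

$$u_j=\Big(\prod_{j_0\le i<j}\rho_i\Big)U_j,\qquad \Delta_j=\|u_j-u_{j+1}\|,\qquad v_j=\frac{u_j-u_{j+1}}{\Delta_j}.$$

The equation for $\rho_j$ says that $\langle u_j,u_j-u_{j+1}\rangle=2\Delta_j^2$. Thus

$$\langle u_j,v_j\rangle=2\Delta_j,\qquad 0<\Delta_j\le K\varepsilon_j,\qquad \|u_j\|\ge1-K\sum_i\varepsilon_i^2.\tag{3.3}$$

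Let $H_0$ be the closed span of the $v_j$. It contains every $u_j$, since $u_j-u_k\in H_0$ and $u_k\rightharpoonup0$. Let $H=H_0\oplus H_1$, where $H_1$ has an orthonormal basis $\{e_j\}_{j\ge j_0}$.

**Step 3: the operators.** Put $q_j=1/(t_j\lambda_{t_j})$ and $\kappa_n=\alpha_n+\beta_n+\gamma_n$. Apply Lemma 3.1 with $(s,t,s')=(s_j,t_j,s_{j+1})$ and $\Gamma_n=q_j\lambda_n$. Call the resulting number $g_j$ and the solution $(A^j_n,B^j_n)$. Define

$$G_jx=g_j\big(\langle x,v_j\rangle e_j-\langle x,e_j\rangle v_j\big),\qquad G=\sum_jG_j,\qquad T=e^G,\qquad Qx=\sum_jq_j\langle x,e_j\rangle e_j.$$

For large $j_0$ we have $\|G\|\le\sum g_j<1$. The operator $G$ is compact and skew-adjoint. So $T$ is orthogonal, $T-I$ is compact, and the fixed point set of $T$ is $\ker G$. The operator $Q$ is compact, with kernel $H_0$. Hence $\mathcal F=H_0\cap\ker G=\{0\}$, and $x_n\rightharpoonup0$ by Lemma 2.1.

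The iteration has the form $w_{n+1}=J_{\lambda_{n+1}}S_nw_n$. Here $S_n=\sum_{m=0}^3\nu_me^{mG}$, where $(\nu_m)$ is a probability vector with mean $\kappa_n$. Taylor's formula gives

$$\|S_nx-x\|\le3\|Gx\|,\qquad \|S_nx-x-\kappa_nGx\|\le\tfrac92\|G^2x\|.\tag{3.4}$$

**Step 4: an approximate orbit.** Take $x_1=u_{j_0}$, so that $w_1=u_{j_0}$. Put $\tilde w_n=u_{j_0}$ for $n<s_{j_0}$, and

$$\tilde w_n=u_j+2\Delta_j\big((A_n^j-1)v_j+B_n^je_j\big)\qquad(n\in W_j).$$

Then $\tilde w_{s_j}=u_j$ and $\|\tilde w_n\|\le K$. For $n\in W_j$, the $H_0$-component of $\tilde w_n$ lies on the segment $[u_j,u_{j+1}]$.

By (3.3), $\langle\tilde w_n,v_j\rangle=2\Delta_jA_n^j$. Hence (3.1) gives

$$J_{\lambda_{n+1}}(I+\kappa_nG_j)\tilde w_n=\tilde w_{n+1}\qquad(n\in W_j),$$

except that for $n=s_{j+1}-1$ the right side has the additional term $2\Delta_jB^j_{s_{j+1}}e_j$. Put $\xi_n=0$ for $n<s_{j_0}$, and

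$$\xi_n=\kappa_n\sum_{i<j}G_i\tilde w_n=\kappa_n\sum_{i<j}g_i\langle\tilde w_n,v_i\rangle e_i\qquad(n\in W_j).$$

Define $\zeta_n$ by

$$J_{\lambda_{n+1}}S_n\tilde w_n=\tilde w_{n+1}+J_{\lambda_{n+1}}\xi_n+\zeta_n.\tag{3.5}$$

There are three contributions to $\sum_n\|\zeta_n\|$.

(a) The additional terms at the ends of the intervals contribute at most $K\sum_jj^2e^{-j}$, by Lemma 3.1(iii).

(b) The terms $\kappa_nG_i\tilde w_n$ with $n<s_i$ contribute at most $K\sum_is_ig_i\le K\sum_ii^{-2}$. By the first inequality in (3.4), the same bound covers all the steps with $n<s_{j_0}$.

(c) It remains to bound the second-order remainders in (3.4). For $n\in W_j$,

$$G^2\tilde w_n=-\sum_ig_i^2\langle\tilde w_n,v_i\rangle v_i-g_j\langle\tilde w_n,e_j\rangle\sum_ig_i\langle v_j,v_i\rangle e_i.$$

If $\tau_{i+1}\le\tau_j-\frac1{10}$, then $v_i$ is orthogonal to $U_j$ and $U_{j+1}$, and the terms with index $i$ vanish. For every other $i$ we have $\tau_i\ge\tau_{j+1}-\frac3{10}$. This gives $\sigma_i\ge\sigma_{j+1}^{2/3}$, and so $g_i\le Ki^{-2}\sigma_{j+1}^{-2/3}$. Therefore $\|G^2\tilde w_n\|\le K\sigma_{j+1}^{-4/3}$. As $W_j$ has at most $\sigma_{j+1}$ elements, the remainders contribute at most $K\sum_j\sigma_{j+1}^{-1/3}\le K\sum_je^{-j/3}$.

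Altogether,

$$\sum_n\|\zeta_n\|\le K/j_0.\tag{3.6}$$

**Step 5: the damped errors.** The errors $\xi_n$ lie in damped directions, so they accumulate only through their squares. For real $x,y$ and $\Gamma>0$, the Cauchy–Schwarz inequality gives $(x+y)^2\le(1+\Gamma)^2\big(x^2+y^2/(2\Gamma)\big)$. Applying this to each coordinate in $H_1$, we find for all $x\in H$ that

$$\|J_{\lambda_{n+1}}(x+\xi_n)\|^2\le\|x\|^2+\theta_n,\qquad \theta_n=\sum_i\frac{\langle\xi_n,e_i\rangle^2}{2q_i\lambda_{n+1}}.\tag{3.7}$$

For $n\in W_j$ and $i<j$, (3.3) and the monotonicity of $\varepsilon_i$ give

$$|\langle\tilde w_n,v_i\rangle|\le2\Delta_i+\sum_{l=i}^j\Delta_l\le K(j-i)\varepsilon_i.$$

Using (3.2) and Lemma 3.1(ii), we get

$$\sum_n\theta_n\le K\sum_i\sum_{j>i}(j-i)^2\varepsilon_i^2\,\frac{g_i^2}{q_i}\sum_{n\in W_j}\frac1{\lambda_n}\le K\sum_i\varepsilon_i^2\sum_{j>i}(j-i)^2e^{-(j-i)/2}\le K\sum_i\varepsilon_i^2.\tag{3.8}$$

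Since $\|S_n\|\le1$, (3.5) and (3.7) imply

$$\|w_{n+1}-\tilde w_{n+1}\|\le\big(\|w_n-\tilde w_n\|^2+\theta_n\big)^{1/2}+\|\zeta_n\|.$$

By induction,

$$\sup_n\|w_n-\tilde w_n\|\le\Big(\sum_n\theta_n\Big)^{1/2}+\sum_n\|\zeta_n\|.$$

The right side tends to $0$ as $j_0\to\infty$, by (3.6), (3.8) and Lemma 2.2. In view of (3.3), a large $j_0$ gives $\|x_{s_j}\|\ge\|w_{s_j}\|\ge1-\delta$ for every $j$. Since $\|x_n\|$ is nonincreasing, the theorem follows. □

We turn to the converse. Its core is a statement about an abstract linear recurrence.

**Lemma 3.3.** *Let $\psi$ be a gauge satisfying (1.3) and $e^{-t}\psi'(t)\le\frac12$. Let $I-L$ be linear and nonexpansive, and let $\kappa_k\in[a,1]$. Let $\{p_k\}$ be a weakly null sequence in the unit ball of $H$ with*

$$p_{k+1}=p_k-\kappa_kLp_k-r_k.$$

*Suppose that some nonnegative sequence $\{d_k\}$ with $\sum d_k^2<\infty$ satisfies*

$$\|Lp_k\|+\|r_k\|\le d_k,\qquad |\langle r_k,p_l\rangle|\le d_kd_l\max\Big\{1,\frac{\Psi(k)}{\Psi(l)}\Big\}^{1/2}\tag{3.9}$$

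*for all $k,l$. Then $\|p_k\|\to0$.*

*Proof.* By (2.3),

$$\mu(s)\le\mu(s')\le(s'/s)^{1/2}\mu(s)\qquad(1\le s\le s').\tag{3.10}$$

Since $I-L^*$ is nonexpansive,

$$0\le\|L^*x\|^2\le2\langle Lx,x\rangle.\tag{3.11}$$

For $h\ge1$ and $N\ge1$, introduce the Abel means

$$V_N=\frac1h\sum_{k\ge N}\kappa_k\pi_{N,k}\,p_k,\qquad \pi_{N,k}=\prod_{i=N}^k\Big(1+\frac{\kappa_i}h\Big)^{-1}.$$

With $c=a/2$ we have $\pi_{N,k}\le e^{-c(k-N+1)/h}$. Also $\kappa_k\pi_{N,k}/h=\pi_{N,k-1}-\pi_{N,k}$, where $\pi_{N,N-1}=1$. Hence the coefficients of $V_N$ add up to one, and summation by parts gives

$$V_N+hLV_N=p_N-\sum_{k\ge N}\pi_{N,k}\,r_k.\tag{3.12}$$

Write $Z(h)=V_1$ and $\pi_k(h)=\pi_{1,k}$. Then $\|Z(h)\|\le1$, and $Z(h)\rightharpoonup0$ as $h\to\infty$. We prove three statements:

(i) $\limsup_k\|p_k\|\le\liminf_{h\to\infty}\|Z(h)\|$;

(ii) $\langle Z(h),Z(h')\rangle\to0$ as $h\to\infty$, uniformly for $h'\ge h^7$;

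(iii) there are pairs $(h,h')$ with $h\to\infty$, $h'\ge h^7$ and $\|Z(h)-Z(h')\|\to0$.

Statements (ii) and (iii) give $\liminf\|Z(h)\|=0$, and then (i) proves the lemma.

*Proof of (i).* Put $R_N=h^{-1}\sum_{k\ge N}\pi_{N,k}r_k$. The definition of $V_N$ and (3.12) give

$$V_{N+1}-V_N=\frac{\kappa_N}h(V_N-p_N)=-\kappa_N(LV_N+R_N).\tag{3.13}$$

Fix $0<\delta<1$ and let $N_0=\lceil\delta h\rceil$. By (3.13), $\|V_{N_0}-Z(h)\|\le2\delta$. For $k,l\ge N\ge N_0$, (3.10) shows that the last factor in (3.9) is at most

$$\frac kN\le1+\frac{k-N}{\delta h}\le K_\delta\,e^{c(k-N)/(2h)}.$$

Set $E_N=h^{-1}\sum_{k\ge N}e^{-c(k-N)/(2h)}d_k$. For $N\ge N_0$ we obtain

$$\|LV_N+R_N\|\le E_N,\qquad |\langle R_N,V_N\rangle|\le K_\delta E_N^2.$$

Hence (3.11) and (3.13) yield $\|V_{N+1}\|^2\le\|V_N\|^2+K_\delta E_N^2$. Young's convolution inequality gives $\sum_{N\ge N_0}E_N^2\le K\sum_{k\ge N_0}d_k^2$. For fixed $h$ we also have $\|V_N-p_N\|\le hE_N\to0$. Therefore

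$$\limsup_k\|p_k\|^2\le\big(\|Z(h)\|+2\delta\big)^2+K_\delta\sum_{k\ge\delta h}d_k^2.$$

Take the lower limit as $h\to\infty$, and then let $\delta\to0$.

*Proof of (ii).* Write $Z=Z(h)$ and $Z'=Z(h')$. By the Cauchy–Schwarz inequality,

$$\frac1{h'}\sum_l\pi_l(h')d_l\le K(h')^{-1/2}.$$

The last factor in (3.9) is at most $k$. Hence

$$\|LZ'\|\le K(h')^{-1/2},\qquad |\langle r_k,Z'\rangle|\le Kk\,(h')^{-1/2}.$$

By (3.11), $\|L^*Z'\|\le K(h')^{-1/4}$. Now take the inner product of (3.12), for $N=1$, with $Z'$:

$$|\langle Z,Z'\rangle|\le|\langle p_1,Z'\rangle|+Kh\,(h')^{-1/4}+Kh^2(h')^{-1/2}.$$

The right side tends to zero uniformly for $h'\ge h^7$.

*Proof of (iii).* First let $h'\ge2h$, and put $\chi_k=\pi_k(h')-\pi_k(h)$. Then

$$0\le\chi_k\le\min\{k/h,\;e^{-ck/h'}\}.$$

Let $Y=h'Z'-hZ=\sum_k\kappa_k\chi_kp_k$. By (3.12), $Z'-Z+LY=-\sum_k\chi_kr_k$. Taking the inner product with $Y$ and using (3.9) and (3.11), we get

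$$\langle Z'-Z,Y\rangle\le2\Sigma_+\Sigma_-,\qquad \Sigma_\pm=\sum_k\chi_k\Psi(k)^{\pm1/2}d_k.$$

On the other hand,

$$2\langle Z'-Z,Y\rangle=(h'+h)\|Z'-Z\|^2-(h'-h)\big(\|Z\|^2-\|Z'\|^2\big).$$

Consequently,

$$\|Z'-Z\|^2\le\|Z\|^2-\|Z'\|^2+\frac{8\Sigma_+\Sigma_-}{h'}.\tag{3.14}$$

Define $\eta(h)=\sum_k(k/h)e^{-ck/h}d_k^2$. Then

$$\int_0^\infty\eta(h)\,\frac{dh}h=\frac1c\sum_kd_k^2<\infty.$$

The Cauchy–Schwarz inequality and (3.10) give

$$\Sigma_+^2\le h'\eta(h')\sum_k\mu(k)e^{-ck/h'}\le K(h')^2\mu(h')\eta(h')$$

and

$$\Sigma_-^2\le\Big(\sum_{k\le h}\frac1{h\mu(k)}+\sum_{k>h}\frac{e^{-ck/h'}}{k\mu(h)}\Big)\sum_k\chi_kd_k^2\le\frac{K\log(h'/h)}{\mu(h)}\sum_k\chi_kd_k^2.$$

Substituting in (3.14), we obtain

$$\|Z'-Z\|^2\le\|Z\|^2-\|Z'\|^2+K\frac{\mu(h')}{\mu(h)}\,\eta(h')\log\frac{h'}h+K\sum_k\chi_kd_k^2.\tag{3.15}$$

For each large $j$, choose $h_j\in[\sigma_{2j},\sigma_{2j+1}]$ with

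$$\ell_{2j}\,\eta(h_j)\le\int_{\sigma_{2j}}^{\sigma_{2j+1}}\eta(h)\,\frac{dh}h.$$

Then $\sum_j\ell_{2j}\eta(h_j)<\infty$. By (3.10) we have $\ell_j\ge2$, so $h_{j+1}\ge2h_j$. Also $\mu(h_{j+1})\le e^3\mu(h_j)$, and $\log(h_{j+1}/h_j)\le3\ell_{2j+2}$ by Lemma 2.2. Sum (3.15) over the pairs $(h_j,h_{j+1})$. Both the squared norms and the coefficients $\chi_k$ telescope, so

$$\sum_j\omega_j^2<\infty,\qquad \omega_j=\|Z(h_{j+1})-Z(h_j)\|.\tag{3.16}$$

Let $\bar\varepsilon=\sup_j\varepsilon_j$ and fix an integer $M\ge2+3\bar\varepsilon$. For a large integer $m$, put $j(m)=\lceil\psi(m)/2\rceil$. Then $m\le\log\log h_{j(m)}\le m+3\bar\varepsilon$. Since $e^2>7$, it follows that $h_{j(m+M)}\ge h_{j(m)}^7$. Moreover, $j(m+M)-j(m)\le K\psi'(m+M)$. Hence

$$\frac{\|Z(h_{j(m+M)})-Z(h_{j(m)})\|^2}{\psi'(m+M)}\le K\sum_{j(m)\le j<j(m+M)}\omega_j^2.$$

The right side is summable in $m$ by (3.16), whereas $\sum_m1/\psi'(m)=\infty$ by (1.3). So the numerator tends to zero along a subsequence, which is (iii). □

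**Theorem 3.4.** *Let $T_1,T_2,T_3$ be linear nonexpansive mappings on a real Hilbert space, let $f$ be quadratic, and assume (1.2). Suppose that either $T_1=T_2=T_3$, or the three weight sequences are constant. Suppose also that, for some gauge satisfying (1.3) and some $K_0\ge1$,*

$$\frac1{K_0}\le\frac{\lambda_m}{\lambda_n}\le K_0\frac{\Psi(m)}{\Psi(n)}\qquad(m\ge n).\tag{3.17}$$

*Then the sequence (1.1) converges strongly to $P_{\mathcal F}x_1$.*

*Proof.* By linearity we may assume $P_{\mathcal F}x_1=0$ and $\|x_1\|\le1$. Condition (1.3) forces the nonincreasing function $e^{-t}\psi'(t)$ to tend to zero. Increasing $t_0$ changes $\Psi$ only by a bounded factor, so we may assume $e^{-t}\psi'(t)\le\frac12$.

By (2.1), (2.2) and the Cauchy–Schwarz inequality for $\mathfrak q$,

$$|\langle x_n-w_n,w_m\rangle|=\lambda_n|\mathfrak q(w_n,w_m)|\le\tfrac12(\lambda_n/\lambda_m)^{1/2}D_nD_m.$$

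The points $z_m$ and $y_m$ are within $KD_m$ of $w_m$, and $\|x_n-w_n\|\le D_n$. Hence (3.17) gives

$$|\langle x_n-w_n,p\rangle|\le KD_nD_m\max\Big\{1,\frac{\Psi(n)}{\Psi(m)}\Big\}^{1/2}\qquad\big(p\in\{w_m,z_m,y_m\}\big).\tag{3.18}$$

If $T_1=T_2=T_3=T$, take $L=I-T$ and

$$(p_{3n-2},p_{3n-1},p_{3n})=(w_n,z_n,y_n),\qquad (\kappa_{3n-2},\kappa_{3n-1},\kappa_{3n})=(\gamma_n,\beta_n,\alpha_n).$$

Put $r_{3n}=x_{n+1}-w_{n+1}$ and $r_{3n-2}=r_{3n-1}=0$. Put $d_k=K(D_n+D_{n+1})$, where $n=\lceil k/3\rceil$.

If the weights are constant, then $x_{n+1}=Sw_n$ for a fixed linear nonexpansive $S$. Take $L=I-S$, $p_n=w_n$, $\kappa_n=1$, $r_n=x_{n+1}-w_{n+1}$ and $d_n=K(D_n+D_{n+1})$.

In both cases, (3.9) holds for large $K$, by (2.2), (3.18) and the bound $\Psi(3s)\le3^{3/2}\Psi(s)$. The $p_k$ lie in the unit ball and are weakly null by Lemma 2.1. Lemma 3.3 gives $w_n\to0$, and so $x_n\to0$. □

The two theorems combine to give the threshold.

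**Corollary 3.5.** *Fix parameters satisfying (1.2), and consider the following property:*

(S) *for every real Hilbert space, every linear nonexpansive $T=T_1=T_2=T_3$, every quadratic $f$ and every $x_1$, the sequence (1.1) converges strongly.*

*If $\psi$ is a gauge and $\lambda_n=n\exp\psi(\log\log n)$ for large $n$, then* (S) *holds if and only if $\int^\infty dt/\psi'(t)=\infty$. Moreover, with each formula required only for large $n$:*

(i) *for $\lambda_n=n^p$ with $p\ge0$,* (S) *holds if and only if $p\le1$;*

(ii) *for $\lambda_n=n\exp((\log\log n)^r)$ with $r\ge1$,* (S) *holds if and only if $r\le2$;*

(iii) (S) *holds for bounded $\lambda_n$ and for $\lambda_n=n(\log n)^r$ with $r>0$, and it fails for $\lambda_n=c^n$ with $c>1$.*

*Proof.* The equivalence follows from Theorems 3.2 and 3.4. The gauges $(p-1)e^t$, $t^r$ and $rt$ give the case $p>1$ of (i), statement (ii), and the logarithmic case of (iii). For $p\le1$ and for bounded $\lambda_n$, apply Theorem 3.4 with $\psi(t)=t$. For $\lambda_n=c^n$, apply Theorem 3.2 with $\psi(t)=e^t$. □

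**Remark 3.6.** For the pair $T,Q$ of Theorem 3.2, strong convergence returns if the $\lambda_n$ are replaced by bounded parameters satisfying (1.2). It also returns if they are taken to be infinite, that is, if $J_{\lambda_n}$ is replaced by the projection onto $\ker Q$. The latter is Theorem 3.4 for the indicator function of $\ker Q$.

**Remark 3.7.** Both theorems use the regularity of $\{\lambda_n\}$ as well as its size. We do not claim a characterization for irregular sequences, nor strong convergence for three different mappings with variable weights.
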